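\documentclass[smallextended,envcountsect,envcountsame]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,array}
\usepackage[hidelinks]{hyperref}
\newcommand{\Ptime}{\mathsf P}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\Sset}{\mathbb S}
\newcommand{\BL}{\operatorname{Bar}}
\newcommand{\dbn}[2]{[\![#1,#2]\!]}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\begin{document}

\title{On the Universality of LABS with a Fixed Lag Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The energy of the Low Autocorrelation Binary Sequences (LABS) problem is specified by the length $N$ alone. We show that an autocorrelation energy can simulate arbitrary computations under this restriction. A lag profile selects complete lags according to their residue modulo four and their relative position in finitely many fixed rational intervals, which may be single points. We construct one profile, retaining about five sixths of all lags, for which deciding whether the energy attains its parity lower bound is NEXP-complete when $N$ is binary, and complete for tally NP when $N$ is unary. The unary problem is polynomial-time decidable if and only if $\mathsf E=\mathsf{NE}$, and unary standard LABS reduces to it. It is also undecidable whether a given profile admits a sequence, with length in a given arithmetic progression, that satisfies the Barker condition at all selected lags. Hardness of standard LABS, in which every lag is selected, is not claimed.
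\keywords{Low autocorrelation binary sequences \and Barker sequences \and NEXP-completeness \and Tally languages \and Undecidability}
\end{abstract}

\section{Introduction}

In the Low Autocorrelation Binary Sequences (LABS) problem, one minimizes the sum of the squared aperiodic autocorrelations of a sequence of $N$ signs. This is the ground-state problem of the Bernasconi model \cite{Bernasconi}, and exact solutions have been obtained only for short lengths \cite{PM}. Much of its interest comes from the absence of adjustable couplings: whatever makes the problem difficult is generated by one rule, applied at every length.

The same feature obstructs the usual hardness proofs. Cruz-Santos \cite{CS} deduced from Mahaney's theorem \cite{Mahaney} that unary LABS is not Karp NP-hard unless $\Ptime=\NP$. He obtained NP-completeness for variants whose input lists individual terms of the correlations. These variants give up two properties of LABS: their correlations are incomplete, and their geometry is no longer determined by $N$. This leads to the question studied here: can an autocorrelation energy be provably hard when every correlation in it is complete and the length is the only input?

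\subsection{Related work}

A Barker sequence has all nontrivial autocorrelations in $\{-1,0,1\}$. Turyn and Storer proved that no odd length above $13$ admits one \cite{TS}, and Schmidt and Willms gave a shorter proof \cite{SW}. A recent preprint announces the resolution of the even case \cite{OpenAI}; we do not use it. Section~\ref{sec:runs} adapts the arguments of \cite{TS,SW} to a partial set of lags, using Golay's skew-symmetric sequences \cite{Golay} and a relation between correlations and runs of the kind studied by Willms \cite{Willms}.

Objectives that retain only some complete lags are common in sequence design \cite{SBP}. For odd lengths, \cite{CS} shows that such an objective can vanish exactly when all retained lags are odd. We allow even lags and replace zero by the parity lower bound. Jeevanesan and Jung prove NP-hardness for a related quartic objective in phase-mask design \cite{JJ}, whose input includes a target intensity vector. We know of no earlier hardness theorem for an autocorrelation energy specified by its length alone.

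The closest complexity result is due to Gottesman and Irani, who constructed a fixed tile set for which tiling an $N\times N$ square with prescribed corners is NEXP-complete \cite{GI}. We borrow their idea of converting the system size into the input of a Turing machine by a binary counter. Their interactions can be designed freely, whereas ours are prescribed and can only be switched on or off, one entire lag at a time. Our intermediate problem is an equation for a sumset. Je\.z and Okhotin established universality for equations over infinite sets of integers, and also encoded several unknown sets in one \cite{JO}. The finite, scale-invariant version needed here is proved in Section~\ref{sec:systems}.

\subsection{Contributions and organization}

A \emph{lag profile} selects lags by their residue modulo four and by membership of their relative position in finitely many rational intervals, possibly degenerate. We call $N$ a \emph{Barker length} of the profile if some sequence of length $N$ has all selected correlations in $\{-1,0,1\}$. Our main result, Theorem~\ref{thm:universal}, converts any one-tape nondeterministic Turing machine into a profile and an integer $c$. The Barker lengths of the form $4cn+3$ are exactly the numbers $4cW^2+3$ for which the machine accepts $W$ in fewer than $W$ steps.

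Consequently, one fixed profile is NEXP-complete in binary encoding and complete for tally NP in unary encoding. The Mahaney barrier is thus compatible with hardness for complete lags and fixed geometry. Moreover, no algorithm decides whether a given profile has a Barker length in a given arithmetic progression.

Up to rounding, our profiles contain all odd lags and all lags above $(1/3+\epsilon)N$, for any prescribed $\epsilon>0$. For lengths $N\equiv3\pmod4$, the constant $1/3$ cannot be lowered: with $1/3-\epsilon$ in its place, the classical argument leaves only finitely many Barker lengths. Table~\ref{tab:summary} collects these statements.

\begin{table}[t]
\caption{Autocorrelation problems with complete lags and fixed geometry.}
\label{tab:summary}
\centering\small
\begin{tabular}{@{}L{0.25\textwidth}L{0.25\textwidth}L{0.41\textwidth}@{}}
\hline
Problem & Input & Result\\
\hline
Standard LABS & Unary $N$, threshold & Not Karp NP-hard unless $\Ptime=\NP$ \cite{CS}; reduces to the next row\\
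Barker length of $I^*$ & Unary $N$ & Complete for tally $\NP$\\
Barker length of $I^*$ & Binary $N$ & $\NEXP$-complete; not in $\NP$\\
Some Barker length & Profile, progression & $\Sigma^0_1$-complete\\
Infinitely many Barker lengths & Profile, progression & $\Pi^0_2$-complete\\
\hline
\end{tabular}
\end{table}

The main difficulty is that no spin can be prescribed and no correlation can be required to be large. Section~\ref{sec:prelim} gives the definitions, and Section~\ref{sec:runs} determines the structure forced by the long lags. Section~\ref{sec:sums} shows that two further lags fix a reference position exactly, after which other lags express constraints on a sumset. Section~\ref{sec:systems} encodes computations in such constraints. Section~\ref{sec:universal} proves the main theorems, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\Sset:=\{-1,+1\}$ and $\dbn ij:=[i,j]\cap\mathbb Z$. The coefficient of $x^j$ in a series $F$ is $[x^j]F$. Sequences are indexed from zero, so that for $s\in\Sset^N$
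\[
C_k(s):=\sum_{i=0}^{N-1-k}s_is_{i+k}.
\]
For $A\subseteq\dbn1{N-1}$, put $E_A(s):=\sum_{k\in A}C_k(s)^2$. Since $C_k\equiv N-k\pmod2$,
\begin{equation}\label{eq:parity}
E_A(s)\ge|\{k\in A:N-k\text{ is odd}\}|.
\end{equation}
Equality holds exactly when $|C_k(s)|\le1$ for all $k\in A$. We then call $s$ an \emph{$A$-Barker sequence}.

\begin{definition}[Lag profile]
A lag profile is a quadruple $I=(I_0,I_1,I_2,I_3)$ of finite unions of subintervals of $[0,1]$ with rational endpoints. Endpoints may be included or excluded, and single points are allowed. For $N\ge4$, the active lags are
\[
A_I(N):=\Bigl\{k\in\dbn1{N-1}:\frac{\lfloor k/4\rfloor}{\lfloor N/4\rfloor}\in I_{k\bmod4}\Bigr\}.
\]
The set of $N\ge4$ admitting an $A_I(N)$-Barker sequence is denoted by $\BL(I)$.
\end{definition}

Standard LABS is the case $I_0=I_1=I_2=I_3=[0,1]$.

\subsection{Encoding and complexity}

For a fixed profile $I$, let $\mathcal L_I^{\rm unary}$ and $\mathcal L_I^{\rm binary}$ be the sets of unary and binary encodings of the members of $\BL(I)$. A sequence can be checked in time polynomial in $N$, so these languages belong to $\NP$ and $\NEXP$, respectively. Reductions between languages in these classes are Karp reductions.

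A \emph{tally} language is a subset of $\{1\}^*$. The classes $\mathsf E$ and $\mathsf{NE}$ are deterministic and nondeterministic time $2^{O(\ell)}$, for input length $\ell$. We use two classical results: all tally languages in $\NP$ belong to $\Ptime$ if and only if $\mathsf E=\mathsf{NE}$ \cite{Book}, and $\NP\ne\NEXP$ \cite{SFM}.

A \emph{machine} is a nondeterministic Turing machine with one tape, infinite to the right, whose head never leaves the tape. A positive integer is presented to it in binary, with the least significant digit first.

\section{Run structure}\label{sec:runs}

In this section and the next, $N=2m+1\equiv3\pmod4$.

\subsection{Odd lags}

\begin{lemma}[Skew-symmetry \cite{Golay,TS}]\label{lem:skew}
All correlations at odd lags vanish if and only if
\begin{equation}\label{eq:skew}
s_{N-1-i}=(-1)^{i+1}s_i\qquad(0\le i\le N-1).
\end{equation}
\end{lemma}
\begin{proof}
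The product of the terms of $C_k$ is $\pi_k=(-1)^{(N-k-C_k)/2}$. Since $\pi_k\pi_{N-k}=1$, we have $C_k+C_{N-k}\equiv N\pmod4$. If the odd lags vanish, then $C_k\equiv-1\pmod4$ for all even $k$, including $k=0$. Hence $s_ks_{N-1-k}=\pi_k\pi_{k+1}=(-1)^{k+1}$. Conversely, under Eq.~(\ref{eq:skew}) and for odd $k$, the terms of $C_k$ with indices $i$ and $N-1-k-i$ cancel.
\qed
\end{proof}

Call $s$ \emph{normalized} if it satisfies Eq.~(\ref{eq:skew}) and $s_0=s_1=1$. The maps $s_i\mapsto-s_i$ and $s_i\mapsto(-1)^is_i$ preserve every $|C_k|$. Thus, when all odd lags are active, it suffices to consider normalized sequences.

For such a sequence, define
\[
\varepsilon_t:=\frac{s_t-s_{t-1}}2\quad(1\le t\le N-1),\qquad
g_j:=-\frac{C_{N-1-j}+1}4\quad(j\text{ even},\ 0\le j\le N-3).
\]
We call $t$ a \emph{boundary} if $\varepsilon_t\ne0$. By Eq.~(\ref{eq:skew}),
\begin{equation}\label{eq:mirror}
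\varepsilon_{N-t}=(-1)^t\,\frac{s_{t-1}+s_t}2,
\end{equation}
so exactly one of $t$ and $N-t$ is a boundary.

Let $\sigma(x):=\sum_is_ix^i$. For even $j$, Eq.~(\ref{eq:skew}) gives $[x^j]\sigma(x)\sigma(-x)=-C_{N-1-j}=1+4g_j$. Also $(1-x)\sigma(x)\equiv1+2\sum_t\varepsilon_tx^t\pmod{x^N}$. Multiplying this congruence by its image under $x\mapsto-x$ yields $g_0=0$ and
\begin{equation}\label{eq:rec}
g_j-g_{j-2}=\varepsilon_j+\sum_{0<t<j}(-1)^t\varepsilon_t\varepsilon_{j-t}.
\end{equation}
In particular, $g_j$ is an integer, and $|C_{N-1-j}|\le1$ if and only if $g_j=0$.

\subsection{Long even lags}

The choice of $q$ and of the index $p+q$ in the next proof follows \cite{SW}.

\begin{lemma}[First two boundaries]\label{lem:runs}
Let $N\ge100$, and let $L$ be even with $5N/8\le L\le N-3$. Suppose that $s$ is normalized and $g_j=0$ for all even $j\le L$. Then its first two boundaries $p<q$ are odd and satisfy
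\[
p+q\ge L+2,\qquad q\le N-L+4.
\]
The only possible even boundary in $\dbn1L$ is $2p$, and $\varepsilon_{2p}=1$ if $2p\le L$.
\end{lemma}
\begin{proof}
Reducing Eq.~(\ref{eq:rec}) modulo two gives the doubling rule: an even $t\le L$ is a boundary if and only if $t/2$ is one. One of $m,m+1$ is a boundary, so $2\le p\le L$. By the doubling rule, $p$ is odd, and hence $p\ge3$.

For the moment, let $q$ be the first boundary not divisible by $p$. One of the pairs $\{m-i,m+1+i\}$, $i\in\dbn02$, contains no multiple of $p$. Thus $q$ exists and $q\le m+3\le L$. The doubling rule shows that $q$ is odd. Two boundaries with sum $p+q$ lie in $\dbn pq$ and cannot both be multiples of $p$, so they are $p$ and $q$. If $p+q\le L$, Eq.~(\ref{eq:rec}) would give $0=\varepsilon_{p+q}\pm2$. Therefore $p+q\ge L+2$, and $q>L/2$.

Choose $t\in\{L,L-2,L-4\}$ such that $p$ divides neither $t$ nor $N-t$. Since $t/2<q$, neither $t/2$ nor $t$ is a boundary. Hence $N-t$ is one, and $q\le N-L+4\le3N/8+4$. It follows that $p\ge2L-N-2\ge N/4-2$, so $q<2p$. Thus $q$ is indeed the second boundary.

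Finally, an even boundary $t\le L$ has $t/2<q$, so $t=2p$. If $2p\le L$, Eq.~(\ref{eq:rec}) gives $\varepsilon_{2p}=\varepsilon_p^2=1$.
\qed
\end{proof}

\begin{corollary}[One-third threshold]\label{cor:third}
Let $0<\epsilon<1/3$. If $I_1=I_3=[0,1]$ and both $I_0$ and $I_2$ contain $[1/3-\epsilon,1]$, then $\BL(I)$ contains only finitely many $N\equiv3\pmod4$.
\end{corollary}
\begin{proof}
For a large Barker length $N\equiv3\pmod4$, Lemma~\ref{lem:runs} applies with some $L>2N/3+2$. But it gives $L+2\le2q-2\le2(N-L)+6$, that is, $3L\le2N+4$.
\qed
\end{proof}

\section{Sum constraints}\label{sec:sums}

For $X\subseteq\mathbb Z$, let $R_X(l)$ be the number of ordered pairs $(i,i')\in X^2$ with $i+i'=l$.

\begin{definition}[Sum instance]
A sum instance of size $h\ge2$ is a pair $S,T\subseteq\dbn0h$ with $T\ne\varnothing$ and $R_S(\max T)\le2$. It is \emph{feasible} if some $X\subseteq S$ satisfies $R_X(l)=2$ for every $l\in T$.
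\end{definition}

We now express sum instances by complete lags. Fix integers $h\ge2$ and $\kappa\ge300$, and set
\begin{equation}\label{eq:param}
\begin{aligned}
Q&:=4\kappa h+1, & P&:=Q-100h-2, & N&:=3Q+20h,\\
L&:=P+Q-2, & H&:=N-L=Q+120h+4, & p_0&:=Q-225h,\\
J&:=2Q+440h, & J'&:=P+Q+56h.
\end{aligned}
\end{equation}
Modulo four, $Q\equiv H\equiv1$, $P\equiv N\equiv3$ and $J\equiv2$. Moreover,
\[
J=2N-4P-8,\qquad 5N/8\le L<J'<2H<J<3p_0\le N-3.
\]

For a normalized sequence, put $f_t:=(1-s_t)/2$ for odd $t\in\dbn1{N-2}$, put $f_t:=0$ for all other odd $t$, and define
\[
F(x):=\sum_{t\text{ odd}}f_tx^t,\qquad
\mu_j:=\sum_{t\le j,\ t\text{ even}}\varepsilon_t.
\]

\begin{lemma}[Correlation formula]\label{lem:formula}
Suppose that $s$ is normalized, has no boundary below $p_0$, and has no even boundary below $2p_0$. Then, for even $j$,
\begin{align}
g_j&=\mu_j-[x^j](1-x^2)F(x)^2 &&(0\le j\le J),\label{eq:g}\\
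\mu_j&=\mu_L+\sum_{N-j\le t<H,\ t\text{ odd}}(f_{t-2}+f_t-1)&&(L\le j\le J).\label{eq:mu}
\end{align}
The hypotheses hold for every normalized $s$ with $g_j=0$ for all even $j\le L$.
\end{lemma}
\begin{proof}
For odd $t<2p_0$, the absence of even boundaries and Eq.~(\ref{eq:mirror}) give
\begin{equation}\label{eq:eps}
\varepsilon_t=f_{t-2}-f_t,\qquad \varepsilon_{N-t}=f_{t-2}+f_t-1.
\end{equation}
The second identity proves Eq.~(\ref{eq:mu}). Since $J<3p_0$, two boundaries with sum at most $J$ are both below $2p_0$, and hence odd. The sum in Eq.~(\ref{eq:rec}) therefore equals $-[x^j](1-x^2)^2F^2$. Summation over $j$ proves Eq.~(\ref{eq:g}). The last assertion follows from Lemma~\ref{lem:runs}, since $p\ge L-H-2=Q-220h-10\ge p_0$ and $L\ge2p_0$.
\qed
\end{proof}

Only the coefficients $f_t$ with $t<2p_0$ affect these formulas. In the next proof, descriptions of $F$ refer to this range.

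\subsection{Anchoring}

Call a normalized sequence \emph{anchored} if $g_j=0$ for all even $j\le L$, its first boundary is $P$, and $f_t=1$ for all $t\equiv3\pmod4$ with $P\le t<H$. The following lemma is the central step. Under the other constraints, $g_J$ is never positive, and its equality case fixes a linear number of spins.

\begin{lemma}[Two-lag anchoring]\label{lem:anchor}
If $s$ is normalized, $g_j=0$ for all even $j\le L$, and $g_{J'}=g_J=0$, then $s$ is anchored. Conversely, every anchored sequence has $g_J=0$.
\end{lemma}
\begin{proof}
Let $p<q$ be the first two boundaries. By Lemma~\ref{lem:runs} and Eq.~(\ref{eq:mirror}), every odd $t\ge H$ is a boundary, except for $t=N-2p$ when $2p\le L$.

\emph{Upper bound on $p$.} Suppose that $2p>L$, so that $p\ge Q-50h$ and $\mu_L=0$. For $j=J$, the sum in Eq.~(\ref{eq:mu}) runs from $Q-420h$ to $Q+120h+2$. Its first $185h$ terms equal $-1$, and the other $85h+2$ terms are at most $1$. Hence $\mu_J\le2-100h$.

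The remaining part of $g_J$ is $\sum_{t\text{ odd}}(f_{t-2}-f_t)f_{J-t}$. A positive term requires $f_{t-2}=f_{J-t}=1$ and $f_t=0$. Now $t\equiv J-t\pmod4$, and $f$ has period four from $H-2$ onward. Thus $t$ or $J-t$ is among the $85h+1$ odd integers in $\dbn{Q-50h}{H-4}$. Consecutive terms cannot both be positive, so there are at most $85h+2$ positive terms. We obtain $g_J\le4-15h<0$, a contradiction. Therefore $2p\le L$ and $\mu_L=1$.

\emph{Lower bound on $p$.} Suppose that $q>Q+92h+2$. For $j=J'$, the sum in Eq.~(\ref{eq:mu}) starts at $Q+64h+2$ and has $28h+1$ terms, of which the first $14h+1$ equal $1$. Hence $\mu_{J'}\ge2$. Write $F=x^p/(1-x^2)-\Phi$, where $\Phi$ has coefficients in $\{0,1\}$ and is divisible by $x^q$. Since $2p\le J'<2q$,
\[
[x^{J'}](1-x^2)F^2=1-2[x^{J'-p}]\Phi\le1.
\]
This contradicts $g_{J'}=0$. Thus $q\le Q+92h+2$, and $p+q\ge P+Q$ gives
\begin{equation}\label{eq:plow}
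P-p\le92h+2.
\end{equation}

\emph{Evaluation of $g_J$.} Put $r:=N-2p$, so that $H\le r<2p_0$ and $r\equiv1\pmod4$. Since $\varepsilon_{2p}=1$, Eq.~(\ref{eq:eps}) gives $f_{r-2}=f_r=1$. All other odd $t\ge H$ are boundaries, which determines $f_t$ for every odd $t\ge H-2$. Let $a\in\{p,p+2\}$ satisfy $a\equiv3\pmod4$. Then
\[
F=F_0+\sum_{t\in Y_1}x^t-\sum_{t\in Y_3}x^t,\qquad
F_0:=\frac{x^a}{1-x^4}+\frac{x^r}{1+x^2},
\]
where $Y_1$ and $Y_3$ are subsets of $\dbn p{H-4}$ in the residue classes $1$ and $3$ modulo four. Since $N-J<p$, Eq.~(\ref{eq:mu}) gives
\[
\mu_J=1-\frac{a-N+J}2+2|Y_1|-2|Y_3|.
\]
Next,
\[
(1-x^2)F_0^2=\frac{x^{2a}(1-x^2)}{(1-x^4)^2}+\frac{2x^{a+r}}{(1+x^2)^2}+\frac{x^{2r}(1-x^2)}{(1+x^2)^2}.
\]
We have $2a\le a+r\le N+2-p_0\le J$, with $2a\equiv2r\equiv J$ and $a+r\equiv0\pmod4$. The coefficients of $x^J$ in the three summands are therefore
\[
\frac{J-2a}4+1,\qquad-(J-a-r+2),\qquad\max\{0,J-2r+1\}.
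\]
The square of $F-F_0$ does not contribute, because $2H<J$. Put $\theta_u:=[x^u](1-x^2)F_0\in\{-1,0,1\}$. Substituting $r=N-2p$ and $J=2N-4P-8$ in Eq.~(\ref{eq:g}), we find
\begin{equation}\label{eq:gJ}
g_J=\gamma+2\sum_{t\in Y_1}(1-\theta_{J-t})-2\sum_{t\in Y_3}(1-\theta_{J-t}),
\end{equation}
where
\[
\gamma:=(p-P)-(a-p)-\max\{0,4(p-P)-7\}.
\]

\emph{Equality case.} For odd $u>r$, we have $\theta_u=1$ if $u\equiv1$ and $\theta_u=-1$ if $u\equiv3\pmod4$. Thus an element $t<J-r$ contributes $0$ to Eq.~(\ref{eq:gJ}) if it lies in $Y_1$, and $-4$ if it lies in $Y_3$. Set
\[
\Delta:=H-(J-r)=2(P-p)-100h+8.
\]
At most $\max\{0,\Delta/4\}$ elements of $Y_1$ satisfy $t\ge J-r$, and each contributes at most $4$. No element of $Y_3$ contributes positively. If $p<P$, Eq.~(\ref{eq:plow}) and $h\ge2$ therefore give
\[
g_J\le p-P+\max\{0,\Delta\}\le\max\{p-P,10-8h\}<0.
\]
If $p\ge P$, then $\Delta<0$ and $g_J=\gamma-4|Y_3|$. Here $\gamma=0$ for $p=P$, $\gamma=-1$ for $p=P+2$, and $\gamma\le7-3(p-P)<0$ for $p\ge P+4$. Hence $g_J=0$ forces $p=P$ and $Y_3=\varnothing$, so $s$ is anchored.

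For the converse, an anchored sequence has $2p=2P\le L$ and $Y_3=\varnothing$. The same evaluation gives $g_J=0$.
\qed
\end{proof}

\subsection{Transfer to complete lags}

For an anchored sequence, define
\[
\rho_i:=1-f_{Q+4i}\quad(i\in\dbn0{30h}),\qquad
\nu(i):=|\{i'\in\dbn i{30h}:\rho_{i'}=0\}|,
\]
and let $X:=\{i\in\dbn0h:\rho_i=1\}$.

\begin{lemma}[Anchored correlations]\label{lem:read}
Every vector $\rho\in\{0,1\}^{30h+1}$ arises from an anchored sequence. Every anchored sequence satisfies
\begin{align}
g_{P+Q+4i}&=2\rho_i+\nu(30h-i)+\nu(30h-i+1)&&(i\in\dbn0{14h}),\label{eq:support}\\
g_{2Q+4l}&=2\nu(5h-l)-R_X(l)&&(l\in\dbn0h).\label{eq:target}
\end{align}
\end{lemma}
\begin{proof}
\emph{Existence.} Put $r:=N-2P\in\dbn Hm$. For odd $t\le m$, let $f_t=1$ exactly in the following cases:
\begin{enumerate}
\item $t\equiv3\pmod4$ and $P\le t<r$;
\item $t\equiv1\pmod4$, and either $P<t<Q$ or $t\ge r$;
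\item $t=Q+4i$ with $i\in\dbn0{30h}$ and $\rho_i=0$.
\end{enumerate}
Set $s_0:=1$, $s_t:=1-2f_t$ for odd $t\le m$, and $s_t:=s_{t-1}$ for even $t$ with $0<t<m$. Extend $s$ by Eq.~(\ref{eq:skew}), which is consistent at the odd index $m$. The first boundary is $P$. By Eq.~(\ref{eq:mirror}), the only even boundary in $\dbn1L$ is $2P$, and $\varepsilon_{2P}=1$. Thus Lemma~\ref{lem:formula} applies. Since $F\equiv x^P/(1-x^2)\pmod{x^Q}$, both $\mu_j$ and $[x^j](1-x^2)F^2$ equal $0$ for even $j<2P$ and $1$ for even $j\in\dbn{2P}L$. Hence $s$ is anchored.

\emph{Correlations.} An anchored sequence has second boundary at least $L+2-P=Q$. Writing $\rho(x):=\sum_i\rho_ix^i$, we have $F\equiv x^P/(1-x^2)-x^Q\rho(x^4)\pmod{x^H}$. Consequently, modulo $x^{P+H}$,
\[
(1-x^2)F^2\equiv\frac{x^{2P}}{1-x^2}-2x^{P+Q}\rho(x^4)+(1-x^2)x^{2Q}\rho(x^4)^2.
\]
All indices in the statement are below $P+H=2Q+20h+2$. The coefficient is $1-2\rho_i$ at $j=P+Q+4i<2Q$, and $1+R_X(l)$ at $j=2Q+4l$. The corresponding values of $N-j$ are $Q+4(30h-i)+2$ and $Q+4(5h-l)$. In Eq.~(\ref{eq:mu}), we have $\mu_L=1$, and the terms with $t=Q+4i'$ and $t=Q+4i'+2$ both equal $1-\rho_{i'}$. Both identities follow.
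\qed
\end{proof}

\begin{theorem}[Complete-lag transfer]\label{thm:transfer}
Let $(S,T)$ be a sum instance of size $h$, let $\kappa\ge300$, and put $N:=4(3\kappa+5)h+3$. Let $A\subseteq\dbn1{N-1}$ consist of
\begin{enumerate}
\item all odd lags, and all even lags $k$ with $\lfloor k/4\rfloor>(\kappa+30)h$;
\item the two lags $4(\kappa-105)h$ and $4(\kappa+16)h+2$;
\item the lags $4((\kappa+30)h-i)+2$ for $i\in\dbn0h\setminus S$;
\item the lags $4((\kappa+5)h-l)$ for $l\in T$.
\end{enumerate}
An $A$-Barker sequence of length $N$ exists if and only if $(S,T)$ is feasible.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:skew}, we may restrict attention to normalized sequences. Under $j=N-1-k$, the four groups of even lags require $g_j=0$ for $j\le L$, for $j\in\{J,J'\}$, for $j=P+Q+4i$, and for $j=2Q+4l$, respectively.

\emph{Completeness.} Let $X$ solve the sum instance. Let $\rho$ be its indicator on $\dbn0h$, put $\rho_{14h}:=0$, and put $\rho_i:=1$ elsewhere. Take an anchored sequence with this vector. It has $g_J=0$ by Lemma~\ref{lem:anchor}. Since $\nu(16h)=0$, Eq.~(\ref{eq:support}) vanishes for $i\in\dbn0h\setminus S$ and for $i=14h$, which corresponds to $J'$. Since $\nu(5h-l)=1$, Eq.~(\ref{eq:target}) vanishes for $l\in T$.

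\emph{Soundness.} A normalized $A$-Barker sequence is anchored by Lemma~\ref{lem:anchor}. All terms in Eq.~(\ref{eq:support}) are nonnegative, so $X\subseteq S$ and $\rho_{14h}=0$. For $l\in T$, Eq.~(\ref{eq:target}) and the monotonicity of $\nu$ give
\[
2\le2\nu(5h-l)=R_X(l)\le2\nu(5h-\max T)=R_X(\max T)\le2.
\]
Thus $X$ solves the sum instance.
\qed
\end{proof}

\section{Scale-invariant systems}\label{sec:systems}

To obtain a profile from Theorem~\ref{thm:transfer}, we need sum instances that are dilations of one fixed pair of sets.

\subsection{Packing}

Let $n\ge1$. A \emph{range} is one of the sets $\{0\}$, $\{n\}$, $\dbn0n$, $\dbn1n$. These consist of the integers in the $n$-fold dilates of the \emph{shapes} $\{0\}$, $\{1\}$, $[0,1]$, $(0,1]$. An \emph{unknown} is a polynomial $U=\sum_iU(i)z^i$ with coefficients in $\{0,1\}$ and with support contained in a specified range, its \emph{domain}. The default domain is $\dbn0n$.

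A \emph{system} is a finite list of instructions, independent of $n$, of two kinds:
\begin{enumerate}
\item[(V)] introduce an unknown;
\item[(E)] choose distinct existing unknowns $U_1,\dots,U_v$, introduce new unknowns $V_1,\dots,V_v$, and require $[z^i]\sum_kU_kV_k=1$ for all $i$ in a specified range.
\end{enumerate}

\begin{lemma}[Packing]\label{lem:pack}
From a system one can compute an integer $d\ge2$ and finite unions $S_0,T_0\subseteq[0,d]$ of intervals with integer endpoints such that the following holds for every $n\ge1$. The pair $(nS_0\cap\mathbb Z,\,nT_0\cap\mathbb Z)$ is a sum instance of size $dn$, and it is feasible if and only if the system is solvable at $n$.
\end{lemma}
\begin{proof}
Append a new unknown $U$ and the equation $UV=1$ on $\{0\}$, where $U$ and $V$ have domain $\{0\}$. This does not affect solvability.

Assign positive integer labels $\lambda$ to the unknowns and equations in order. Let $\Lambda$ be the largest label used so far, initially zero. In an instruction (V), give the unknown the label $\Lambda+1$. In an instruction (E), give the equation the label $4\Lambda$, and put $\lambda(V_k):=4\Lambda-\lambda(U_k)$. All labels are distinct.

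The only pairs of unknowns whose labels sum to this $4\Lambda$ are the pairs $\{U_k,V_k\}$. Indeed, two earlier labels sum to at most $2\Lambda$, two labels of the $V_k$ sum to at least $6\Lambda$, and every later label exceeds $4\Lambda$.

Let $S_0$ be the union of the shapes of the domains, each translated by three times the label of its unknown. Define $T_0$ in the same way from the ranges and labels of the equations. Put $d:=3\Lambda+1$ for the final value of $\Lambda$. Assignments correspond bijectively to subsets
\[
X=\{3n\lambda(U)+i:U(i)=1\}\subseteq nS_0\cap\mathbb Z.
\]
Two offsets $i$ sum to at most $2n<3n$. Hence, for an equation with label $\lambda$ and for $i\in\dbn0n$,
\[
R_X(3n\lambda+i)=2[z^i]\sum_kU_kV_k.
\]
This proves the equivalence. The largest target belongs to the appended equation and has exactly two ordered representations in $nS_0\cap\mathbb Z$.
\qed
\end{proof}

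\subsection{Local conditions}

We use the convention $U(i)=0$ for $i<0$. The Boolean step below uses the expressive power of exactly-one constraints, which goes back to Schaefer \cite{Schaefer}.

\begin{lemma}[Local conditions]\label{lem:local}
A system can choose an arbitrary integer $W\in\dbn1n$ and impose any finite list of conditions of the following form: for all $i$ in a range, a fixed Boolean relation holds among finitely many values $U(i-a-bW)$, where the $U$ are unknowns and $a,b\ge0$ are fixed integers.
\end{lemma}
\begin{proof}
\emph{Exactly-one conditions.} To impose $\sum_kU_k(i)=1$ on a range, for distinct $U_k$, use (E) with each $V_k$ of domain $\{0\}$. Then force $V_k=1$ by a further equation $V_kV_k'=1$ on $\{0\}$. In particular, we can introduce the complement of an unknown.

\emph{Boolean conditions.} For new unknowns $Y_k,Y_k'$, the conditions
\[
\sum_kY_k(i)=1,\qquad U_k(i)+Y_k(i)+Y_k'(i)=1\quad\text{for every }k
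\]
can be satisfied exactly when some $U_k(i)$ is zero. Using complements, we can therefore exclude any one assignment to a tuple of values at $i$. Excluding assignments one at a time imposes any Boolean relation on a range.

\emph{Monomials.} Force $O=1+z+\dots+z^n$. Using (E), introduce $G_1$ and $G_2$ with domain $\dbn1n$, and require that $OG_1$ have coefficient $1$ on $\dbn1n$ and that $OG_2$ have coefficient $1$ on $\{n\}$. These requirements say exactly that $G_1=z$ and $G_2=z^W$ for some $W\in\dbn1n$.

\emph{Shifts.} Given an unknown $U$ and $G\in\{G_1,G_2\}$, introduce $Y$, and use (E) to require that $UV_1+YV_2$ have coefficient $1$ on $\dbn0n$, with $V_2$ of domain $\{0\}$. Boolean conditions force $V_1=G$ and $V_2=1$. The complement of $Y$ then has the values $U(i-1)$ or $U(i-W)$, and no restriction is placed on $U$. Iteration supplies all required shifts.
\qed
\end{proof}

\subsection{Simulation of machines}

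\begin{proposition}[Square tableau]\label{prop:tableau}
From a machine $\mathcal M$ one can compute a system that is solvable at $n$ if and only if $n=W^2$ for an integer $W\ge1$ that $\mathcal M$ accepts in fewer than $W$ steps.
\end{proposition}
\begin{proof}
We apply Lemma~\ref{lem:local} throughout.

\emph{Square shape.} Require $K(0)=D(0)=1$, $K(n)=D(n-1)=1$, and
\[
K(i)=K(i-W),\quad D(i)=D(i-W-1),\quad K(i)D(i)=0\qquad(i\in\dbn1n).
\]
Then $K$ and $D$ indicate the multiples of $W$ and of $W+1$. The conditions say that $n=Wy$ for an integer $y$, that $n\equiv1\pmod{W+1}$, and that $n<W(W+1)$. Equivalently, $1\le y\le W$ and $y\equiv-1\pmod{W+1}$. Thus they are solvable exactly when $n=W^2$.

\emph{Borders.} Regard $\dbn0{n-1}$ as $W$ successive rows of $W$ cells. A condition for all cells $i$ can be imposed at the index $i+1\in\dbn1n$. It may read the values at $i-1,i,i+1$ and at $i-W-1,i-W,i-W+1$. The first column, last column and first row are recognized by $K(i)=1$, $K(i+1)=1$ and $O(i-W)=0$, respectively. To recognize the last row, require an unknown $Z$ to be constant along rows, with $Z(n-1)=1$ and $Z(i-W)=0$ for every cell $i$. Several unknowns together can store a letter of any fixed alphabet in each cell.

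\emph{Counter.} Store a digit and a carry in each cell, and read each row in binary with the least significant digit on the left. Require the last row to represent $1$, and every other row to represent one more than the row after it. The rules for carries are local. Since $W<2^W$, they are solvable, and the first row represents $W$.

\emph{Computation.} On a second layer, store a tape symbol in each cell. At the head position, also store the state and a choice of applicable transition; an accepting state has an idle transition. In the first row, put the head in its initial state in the first cell only, and copy the digits of the counter, replacing the high-order zeros by blanks. This is local: blanks lie only over zeros, they are followed only by blanks, and the last nonblank symbol is $1$.

In each later row, the symbol and state of a cell are determined by the three neighboring cells of the preceding row. The head cannot leave the first $W$ cells in $W-1$ steps. Finally, require any state in the last row to be accepting. These conditions are solvable exactly when $\mathcal M$ accepts $W$ in at most $W-1$ steps.
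\qed
\end{proof}

\section{Universality}\label{sec:universal}

\begin{theorem}[Universality of lag profiles]\label{thm:universal}
Given a machine $\mathcal M$ and a rational $\epsilon\in(0,1/3)$, one can compute a positive integer $c$ and a lag profile $I$ with the following properties.
\begin{enumerate}
\item $I_1=I_3=[0,1]$, and each of $I_0,I_2$ contains $[1/3+\epsilon,1]$ and is contained in $[1/3-\epsilon,1]$.
\item For every $n\ge1$, we have $4cn+3\in\BL(I)$ if and only if $n=W^2$ for an integer $W\ge1$ that $\mathcal M$ accepts in fewer than $W$ steps.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:pack} to the system of Proposition~\ref{prop:tableau}, obtaining $d,S_0,T_0$. Choose $\kappa\ge300$ so large that
\[
\frac13-\epsilon<\frac{\kappa-105}{3\kappa+5}<\frac{\kappa+30}{3\kappa+5}<\frac13+\epsilon.
\]
Put $c:=(3\kappa+5)d$ and $I_1=I_3:=[0,1]$, and define $I_0,I_2$ through their dilates
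\begin{align*}
cI_0&:=\bigl((\kappa+30)d,c\bigr]\cup\{(\kappa-105)d\}\cup\bigl((\kappa+5)d-T_0\bigr),\\
cI_2&:=\bigl((\kappa+30)d,c\bigr]\cup\{(\kappa+16)d\}\cup\bigl((\kappa+30)d-([0,d]\setminus S_0)\bigr).
\end{align*}
The first property is immediate. For $N=4cn+3$, we have $\lfloor N/4\rfloor=cn$. Thus $A_I(N)$ is exactly the lag set of Theorem~\ref{thm:transfer} for $h=dn$, $S=nS_0\cap\mathbb Z$ and $T=nT_0\cap\mathbb Z$. That theorem gives the second property.
\qed
\end{proof}

\subsection{A complete profile}

\begin{theorem}[Fixed-geometry completeness]\label{thm:complete}
For every rational $\epsilon\in(0,1/3)$, there is a profile $I^*$ with property~1 of Theorem~\ref{thm:universal} such that:
\begin{enumerate}
\item $\mathcal L_{I^*}^{\rm binary}$ is $\NEXP$-complete, and in particular does not belong to $\NP$;
\item $\mathcal L_{I^*}^{\rm unary}$ is complete for the tally languages in $\NP$, and belongs to $\Ptime$ if and only if $\mathsf E=\mathsf{NE}$;
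\item the threshold problem for standard LABS, with $N$ in unary, reduces to $\mathcal L_{I^*}^{\rm unary}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Construction.} Let $\mathcal U$ be a universal machine that reads a self-delimiting description of a pair $(\mathcal M,y)$ at the start of its input, erases the rest, and simulates $\mathcal M$ on $y$. It accepts only if $\mathcal M$ accepts $y$. If $\mathcal M$ does so within $\tau$ steps and the input has length $\ell$, then $\mathcal U$ accepts within $(\tau+\ell)^C$ steps, for a constant $C$. Let $I^*$ and $c$ be given by Theorem~\ref{thm:universal} for $\mathcal U$.

\emph{Reduction.} Fix $\mathcal M$, and let $\tau$ bound its running time on $y$. Append zeros and a final $1$ to the description of $(\mathcal M,y)$, reaching a length $\ell=O(|y|+\log\tau)$ with $2^{\ell-1}>(\tau+\ell)^C$. The resulting word represents an integer $W\in\dbn{2^{\ell-1}}{2^\ell-1}$, and
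\[
\mathcal M\text{ accepts }y\quad\text{iff}\quad4cW^2+3\in\BL(I^*).
\]

\emph{Polynomial size.} For a language in $\NEXP$, $\log\tau$ is polynomial in $|y|$, so $4cW^2+3$ can be written in binary in polynomial time. For a tally language in $\NP$ and an input $1^e$, take $y$ to be the binary representation of $e$. Then $\tau$ and $W$ are polynomial in $e$, so $4cW^2+3$ can be written in unary in polynomial time. Together with the facts recalled in Section~\ref{sec:prelim}, this proves the first two statements.

\emph{Standard LABS.} The standard energy is less than $N^3$, so a threshold $B$ may be replaced by $\min\{B,N^3\}$. Writing the Cantor code of the resulting pair in unary reduces standard LABS to a tally language in $\NP$. This is the normalization of \cite{CS}, followed by a change of encoding. The third statement now follows from the second.
\qed
\end{proof}

By Eq.~(\ref{eq:parity}), the minimum energy determines whether $N\in\BL(I^*)$. It therefore cannot be computed for $I^*$ in time polynomial in $N$ unless $\mathsf E=\mathsf{NE}$.

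\subsection{Undecidable Barker problems}

\begin{theorem}[Undecidability]\label{thm:undecidable}
Given a profile $I$ and a positive integer $c$, deciding whether $4cn+3\in\BL(I)$ for some $n\ge1$ is $\Sigma_1^0$-complete. Deciding whether this holds for infinitely many $n$ is $\Pi_2^0$-complete. Both statements remain true for profiles with property~1 of Theorem~\ref{thm:universal}, for any fixed rational $\epsilon\in(0,1/3)$.
\end{theorem}
\begin{proof}
Membership in the two classes follows because each length can be tested by exhaustive search. Let $\mathcal M_0$ be a deterministic machine.

First let $\mathcal M$ erase its input, run $\mathcal M_0$ on the empty tape, and accept if it halts. If $\mathcal M_0$ halts, then $\mathcal M$ accepts every large $W$ in fewer than $W$ steps. Otherwise it accepts nothing. Theorem~\ref{thm:universal} thus reduces the halting problem to the first question.

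Next let $\mathcal M$ accept, in polynomial time, exactly the canonical integer codes of the halting computations of $\mathcal M_0$ on arbitrary inputs. All but finitely many accepted integers $W$ are accepted in fewer than $W$ steps. Hence there are infinitely many Barker lengths in the progression exactly when $\mathcal M_0$ halts on infinitely many inputs. The latter property is $\Pi_2^0$-complete \cite{Soare}.
\qed
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Hardness of an autocorrelation energy requires neither incomplete correlations nor input-dependent supports. One fixed, scale-invariant selection of complete lags gives a problem that is complete for tally NP, the class to which unary standard LABS reduces. For this selection, the Barker lengths admit no polynomial-time verifiable certificates of size polynomial in $\log N$, without any complexity assumption.

The construction also locates a limit of the Turyn--Storer theorem. For $N\equiv3\pmod4$, the odd lags and the lags above $(1/3-\epsilon)N$ exclude all large lengths. If the even lags between $(1/3-\epsilon)N$ and $(1/3+\epsilon)N$ are instead selected by a profile, existence in a given progression becomes undecidable.

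Our proofs rely on omitting the short even lags, so they give no hardness result for standard LABS itself. They also rely on odd length, and do not settle the even-length zero-energy problem SLCP posed in \cite{CS}.

\end{document}
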